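# A Short Proof of the $O(\sqrt nL)$ Bound for the Simplified Homogeneous and Self-Dual Linear Programming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Hung and Ye showed that their homogeneous and self-dual predictor-corrector algorithm, finished by a projection, either solves a linear program or certifies primal or dual infeasibility in $O(\sqrt nL)$ iterations. Here $n$ is the number of variables, $L$ is the length of the rational data, and the algorithm runs in exact arithmetic from the usual all-ones point. We give a short, self-contained proof. Late in the run, the larger variable of each complementary pair exceeds the distance from the iterate to the solution cone. This one comparison shows that a strictly complementary solution exists, identifies its support, and proves that the projection finds such a solution. The proof needs no normalizing constraint, no bound on the iterates, and neither strong duality nor the Goldman–Tucker theorem.

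**Key words:** Linear programming, homogeneous and self-dual model, strict complementarity, error bound, finite termination.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the linear program

$$(LP)\qquad \text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

together with its dual

$$(LD)\qquad \text{maximize } b^Ty\quad\text{subject to } A^Ty+z=c,\ z\ge0.$$

Neither problem is assumed to be feasible.

Ye, Todd and Mizuno [18] solved this pair in $O(\sqrt nL)$ iterations by embedding it in a self-dual program. Xu, Hung and Ye [16] removed the normalizing constraint from that program and allowed the residual and the gap to fall at different rates. Their main result, Theorem 5 of [16], says that the resulting algorithm finds a strictly complementary solution of the homogeneous model in $O(\sqrt nL)$ iterations. For its proof they refer to [18], which relies on the predictor-corrector analysis of [9] and on termination by projection [8, 17].

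Most of the work lies in passing from an iterate to an exact solution. The established argument has four stages.

1. Show that a strictly complementary solution exists (Goldman and Tucker [4, 15]).
2. Show that, after normalization, some such solution has all its positive coordinates at least $2^{-O(L)}$.
3. Transfer this lower bound to the iterates (Güler and Ye [5]), so that they reveal the support.
4. Show, by a further determinant estimate, that rounding to this support preserves positivity.

The simplest complete treatments that we know keep these stages. Roos, Terlaky and Vial [13] and Terlaky [14] obtain the first from the limit of the central path. Mehlhorn and Saxena [7], who use a big-M formulation, appeal to the strict complementarity theorem.

We replace all four stages by one argument. Let $\mu$ be the average complementarity product of an iterate. Its residual is of order $\mu$, and hence so is its distance to the solution cone. In each complementary pair, however, the larger variable is at least of order $\sqrt\mu$. For small $\mu$ these variables must therefore be positive in the nearby solution, which makes that solution strictly complementary. The same solution is a candidate in the projection problem, so the projection moves the iterate no farther.

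The resulting proof has the following features.

- It uses only linear algebra and elementary inequalities. The Goldman–Tucker theorem is a consequence.
- It works directly in the homogeneous model. The implicit normalization (Lemma 4 of [16]) is not needed.
- It covers the nonstandard parameter values that [16] permits in finitely many steps, with no separate analysis of their progress.

The tools are known. Lemma 2 is a case of Hoffman's bound [6], proved by the textbook induction that resolves a polyhedron into vertices and rays. Facchinei, Fischer and Kanzow [3] use error bounds to identify zero variables, and the contrast between the orders $\mu$ and $\sqrt\mu$ is familiar from degenerate complementarity problems [10]. Nesterov, Todd and Ye [12] view solutions of the homogeneous model as recession directions; see also [11]. Dadush et al. [2] resolve iterates into vertices and rays to control their bit length. Our step estimates are those of [9], shortened by a known substitution (see, e.g., [1]) and a sign argument found in [7]. The contribution is Theorem 3 and its use in place of stages 1–4, which to our knowledge is new.

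## 2 The homogeneous model and its solution by projection

Put $\nu=n+1$, and group the variables as

$$u=(x,\tau)\in\mathbb R^\nu,\qquad v=(z,\kappa)\in\mathbb R^\nu,\qquad w=(y,u,v).$$

We write $uv$ for the componentwise product, $e$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Define the $(m+\nu)\times(m+2\nu)$ matrix $M$ by

$$Mw=\big(\,b\tau-Ax,\quad c\tau-A^Ty-z,\quad c^Tx-b^Ty+\kappa\,\big).$$

The homogeneous linear feasibility model of [16] is

$$(HLF)\qquad Mw=0,\quad u\ge0,\quad v\ge0.$$

Substituting for $z$ and $\kappa$ shows that

$$Mw=0\quad\Longrightarrow\quad u^Tv=x^T(c\tau-A^Ty)+\tau(b^Ty-c^Tx)=y^T(b\tau-Ax)=0. \tag{1}$$

Every solution of (HLF) therefore has $uv=0$. A solution is *strictly complementary* if also $u+v>0$. We recall why such a solution settles the original problem.

**Lemma 1.** *Let $w$ be a strictly complementary solution of (HLF).*

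i. *If $\tau>0$, then $x/\tau$ and $(y/\tau,z/\tau)$ are strictly complementary optimal solutions of (LP) and (LD).*

ii. *If $\tau=0$, then $b^Ty>0$ or $c^Tx<0$. The first inequality implies that (LP) is infeasible, and the second that (LD) is infeasible. In either case (LP) has no optimal solution.*

**Proof.** If $\tau>0$, then $\kappa=0$. The two points are feasible and have equal objective values, so they are optimal by weak duality. Also $x+z>0$.

If $\tau=0$, then $Ax=0$, $A^Ty\le0$ and $b^Ty-c^Tx=\kappa>0$. A feasible $x'$ for (LP) would give $b^Ty=(x')^TA^Ty\le0$. A feasible $y'$ for (LD) would give $c^Tx\ge(y')^TAx=0$. Finally, if $c^Tx<0$, adding $x$ improves any feasible point of (LP). □

Call a vector $p$ *basic* if the columns of $M$ indexed by its support are linearly independent. Let $\chi$ be the least number such that

$$\|p\|\le\chi\|Mp\|\quad\text{for every basic }p.$$

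It is finite because there are finitely many supports.

**Lemma 2.** *For every $w$ with $u,v\ge0$, there is a solution $\bar w$ of (HLF) with $\|w-\bar w\|\le\chi\|Mw\|$.*

**Proof.** Reversing the sign of a coordinate of $y$ and of its column in $M$ does not change $\chi$. So we may assume $w\ge0$. We find $\bar w\ge0$ in the kernel of $M$, within the stated distance, by induction on the size of the support of $w$.

If $w$ is basic, take $\bar w=0$. Otherwise there is a vector $h$ with $Mh=0$ that is supported within the support of $w$ and has a positive entry. Let $t>0$ be the largest number with $w'=w-th\ge0$. Then $Mw'=Mw$ and $w'$ has smaller support, so induction supplies $\bar w'$.

If $h\ge0$, take $\bar w=\bar w'+th$. If not, there is also a largest $s>0$ with $w''=w+sh\ge0$, and induction supplies $\bar w''$. Now $w$ is a convex combination of $w'$ and $w''$, and we take the same combination of $\bar w'$ and $\bar w''$. □

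Given $w$ with $u,v>0$, call the greater coordinate of each pair $(u_i,v_i)$ *large* and the other *small*, breaking ties arbitrarily. Let $\hat w$ be the orthogonal projection of $w$ onto the subspace

$$F=\{\,w' : Mw'=0,\ \ w'\text{ vanishes in the small coordinates}\,\}.$$

Computing $\hat w$ is one least-squares problem and does not require knowing $\chi$. The following result is the core of the proof.

**Theorem 3.** *If $u,v>0$ and*

$$u_iv_i>\chi^2\|Mw\|^2\quad\text{for all } i, \tag{2}$$

*then $\hat w$ is a strictly complementary solution of (HLF).*

**Proof.** Put $\varepsilon=\chi\|Mw\|$. By (2), every large coordinate of $w$ exceeds $\varepsilon$. These coordinates are therefore positive at every point within distance $\varepsilon$ of $w$.

The solution $\bar w$ of Lemma 2 is such a point. Since $\bar u\bar v=0$, it vanishes in the small coordinates, so $\bar w\in F$. Consequently

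$$\|w-\hat w\|\le\|w-\bar w\|\le\varepsilon .$$

Thus $\hat w$ is also positive in the large coordinates. As it lies in $F$, it is a strictly complementary solution. □

For rational data, let $L$ be the sum of $\lceil\log_2(1+|p|)\rceil+\lceil\log_2(1+q)\rceil$ over all entries $p/q$ of $A$, $b$ and $c$, where $q\ge1$. In particular $m+n\le L$.

**Lemma 4.** *For rational data, $\chi\le(m+\nu)\,2^{4L+\nu}=2^{O(L)}$.*

**Proof.** Up to sign, each data entry occurs twice in $M$. The other nonzero entries are $\nu$ entries $\pm1$. Hence every minor of $M$ has absolute value at most $\prod_{i,j}(1+|M_{ij}|)\le2^{2L+\nu}$. Multiplying a minor by the squared product of all the denominators gives an integer, so a nonzero minor has absolute value at least $2^{-2L}$.

If $p\ne0$ is basic, its support is the column set of a nonsingular square submatrix $B$ of order at most $m+\nu$, and $\|p\|\le\|B^{-1}\|\,\|Mp\|$. By Cramer's rule, the entries of $B^{-1}$ have absolute value at most $2^{4L+\nu}$. □

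## 3 The $O(\sqrt nL)$-iteration bound

It remains to show that the algorithm reaches (2). We take the rows of the augmented matrix $(A,b)$ to be independent. This loses nothing, since redundant rows can be deleted and their entries of $y$ set to zero.

At a point $w$ with $u,v>0$, put $\mu=u^Tv/\nu$. For parameters $\gamma,\eta\ge0$, the direction $d=(d_y,d_u,d_v)$ of [16] is defined by

$$Md=-\eta Mw,\qquad v\,d_u+u\,d_v=\gamma\mu e-uv. \tag{3}$$

This square system is nonsingular. Indeed, if its right-hand side is replaced by zero, (1) gives

$$0=d_u^Td_v=-\sum_i(v_i/u_i)(d_u)_i^2.$$

Then $d_u=d_v=0$, so $A^Td_y=0$ and $b^Td_y=0$, and hence $d_y=0$.

A *step* moves to $w^+=w+\alpha d$, where $\alpha\ge0$ and $\alpha\eta<1$. It satisfies

$$Mw^+=(1-\alpha\eta)Mw. \tag{4}$$

One estimate serves for both predictor and corrector steps.

**Lemma 5.** *Let $u,v>0$ and $\|uv-\mu e\|\le\beta\mu$ with $\beta<1$. For a step with $\alpha\le1$, put*

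$$s=1-\alpha\eta,\qquad t=1-\alpha+\alpha\eta,\qquad \sigma=\gamma+2\eta-1.$$

*Then $\mu^+=s(t+\alpha\gamma)\mu$ and*

$$\|u^+v^+-\mu^+e\|\le\left[\,st\beta+\frac{\alpha^2}{\sqrt8}\left(\frac{\gamma^2\beta^2}{1-\beta}+\sigma^2\nu\right)\right]\mu. \tag{5}$$

*Moreover, $u^+v^+>0$ implies $u^+,v^+>0$.*

**Proof.** Put $h=d+\eta w$. Then $Mh=0$, so $h_u^Th_v=0$ by (1). From (3),

$$g:=v\,h_u+u\,h_v=\gamma(\mu e-uv)+\sigma\,uv.$$

Since $w^+=sw+\alpha h$,

$$u^+v^+=s^2uv+s\alpha g+\alpha^2h_uh_v=s\,(t\,uv+\alpha\gamma\mu e)+\alpha^2h_uh_v.$$

Averaging the coordinates gives the formula for $\mu^+$, and then

$$u^+v^+-\mu^+e=st\,(uv-\mu e)+\alpha^2h_uh_v. \tag{6}$$

Let $G=\sum_i g_i^2/(u_iv_i)$. Because $4u_iv_i(h_u)_i(h_v)_i\le g_i^2$, the positive entries of $h_uh_v$ sum to at most $G/4$. The negative entries have the opposite sum. Therefore $\|h_uh_v\|^2\le2(G/4)^2=G^2/8$.

Using $\sum_i(\mu-u_iv_i)=0$ and $u_iv_i\ge(1-\beta)\mu$, we have

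$$G=\gamma^2\sum_i\frac{(\mu-u_iv_i)^2}{u_iv_i}+\sigma^2\nu\mu\le\left(\frac{\gamma^2\beta^2}{1-\beta}+\sigma^2\nu\right)\mu .$$

With (6), this proves (5). Finally, (3) gives

$$v\,u^++u\,v^+=(2-\alpha)uv+\alpha\gamma\mu e>0, \tag{7}$$

so $u_i^+$ and $v_i^+$ cannot both be negative. □

Fix $\Lambda>0$ and define

$$\mathcal N(\beta)=\{\,w:\ u,v>0,\quad \|uv-\mu e\|\le\beta\mu,\quad \|Mw\|\le\Lambda\mu\,\}.$$

In the notation of [16], $Mw=\theta Mw^0$, so the last condition is the lower bound on $\mu/\theta$ imposed there. We do not need the accompanying upper bound. We use the radii $1/4$ and $1/2$ of [9].

**Lemma 6.**

i. *If $w\in\mathcal N(1/4)$, $\gamma=0$, $\eta=1$ and $0\le\alpha\le1/(2\sqrt\nu)$, then $w^+\in\mathcal N(1/2)$.*

ii. *If $w\in\mathcal N(1/2)$, $\gamma=\alpha=1$ and $0\le\eta\le1/(10\sqrt\nu)$, then $w^+\in\mathcal N(1/4)$.*

**Proof.** In case i we have $t=\sigma=1$, $s\ge1/2$ and $\mu^+=s\mu$. The right-hand side of (5) is at most $(s/4+1/8)\mu\le\mu^+/2$.

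In case ii we have $t=\eta$, $\sigma=2\eta$ and $\mu^+=(1-\eta^2)\mu\ge0.99\mu$. The right-hand side of (5) is at most

$$\left[\frac1{20}+\frac1{\sqrt8}\left(\frac12+\frac1{25}\right)\right]\mu<0.241\mu<\frac{\mu^+}4.$$

In both cases $u^+v^+>0$, and hence $u^+,v^+>0$. Also $t+\alpha\gamma\ge1$, so $\|Mw^+\|=s\|Mw\|\le\Lambda s\mu\le\Lambda\mu^+$. □

We state the algorithm with its choices left open, so that it includes the parameter rules (13) and (14) of [16].

**Predictor-corrector algorithm for (HLF)**

Start from $w=w^0\in\mathcal N(1/4)$ and repeat the following.

1. *Projection.* If $\hat w$ is a strictly complementary solution, return it.
2. *Predictor.* Take a step with $\gamma=0$ that ends in $\mathcal N(1/2)$. Call it *regular* if $\eta=1$ and $\alpha\ge1/(2\sqrt\nu)$, and *exceptional* otherwise.
3. *Corrector.* Take a step with $\gamma=1$ that ends in $\mathcal N(1/4)$.

By Lemma 6, a regular predictor is always available, and so is a full corrector step with any $\eta\in[0,1/(10\sqrt\nu)]$.

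The *standard start* is $y^0=0$, $u^0=v^0=e$. It has $\mu^0=1$ and lies in $\mathcal N(1/4)$ whenever $\Lambda\ge\|Mw^0\|$. For rational data it satisfies $\|Mw^0\|\le\sum_{i,j}|M_{ij}|\le2^{2L+\nu}$. The setting of [16] corresponds to taking $\Lambda$ to be a constant multiple of $\|Mw^0\|$.

We can now prove the theorem of Xu, Hung and Ye.

**Theorem 7.** *Let the data be real and let $w^0\in\mathcal N(1/4)$. If at most $q$ predictor steps are exceptional, the algorithm, run in exact arithmetic, returns a strictly complementary solution of (HLF) after at most*

$$q+\Big\lceil\,2\sqrt\nu\,\ln\big(1+2\Lambda\chi^2\|Mw^0\|\big)\Big\rceil \tag{8}$$

*predictor-corrector iterations. This solution yields either strictly complementary optimal solutions of (LP) and (LD), or a certificate that at least one of them is infeasible.*

*If the data are rational, $\Lambda$ and $\|Mw^0\|$ are at most $2^{O(L)}$, and $q=O(\sqrt nL)$, then (8) is $O(\sqrt nL)$. In particular, this holds for the standard start with $\Lambda=O(\|Mw^0\|)$ and $q=O(1)$.*

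**Proof.** By (4), no step increases $\|Mw\|$, and each regular predictor multiplies it by at most $\exp(-1/(2\sqrt\nu))$. If the algorithm completes the number of iterations in (8), it is therefore at a point $w\in\mathcal N(1/4)$ with $2\Lambda\chi^2\|Mw\|\le1$. At this point, for every $i$,

$$\chi^2\|Mw\|^2\le\chi^2\|Mw\|\,\Lambda\mu\le\frac\mu2<\frac{3\mu}4\le u_iv_i.$$

By Theorem 3 the projection succeeds. Lemma 1 interprets the output, and Lemma 4 gives the bound for rational data. □

## 4 Remarks on variants

**The longest predictor step.** The rule of [9] takes $\eta=1$ and moves as far as possible within $\mathcal N(1/2)$. By Lemma 6 this is a regular step, unless every $\alpha<1$ is allowed. In that case $w+d$ solves (HLF) by (4) and continuity, and (7) with $\alpha=1$ shows that it is already strictly complementary.

**The choice of $\eta$.** Rule (14) of [16] allows $\eta=O(1/\sqrt\nu)$ in finitely many correctors and leaves the constant unspecified. Lemma 6 shows that the constant $1/10$ works, even in every iteration. Theorem 7 also covers larger values whenever the step returns to $\mathcal N(1/4)$.

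Rule (13) of [16] allows finitely many predictors with positive values $\eta_1,\dots,\eta_q$ other than $1$. If these steps have $\alpha\le1$, the condition $\|Mw\|\le\Lambda\mu$ need not be monitored. A step with $\alpha\le 1$ divides $\|Mw\|/\mu$ by $t+\alpha\gamma$, which is at least $1$ for a corrector and at least $\min(1,\eta)$ for a predictor. The condition therefore holds automatically with

$$\Lambda=\frac{\|Mw^0\|}{\mu^0\prod_j\min(1,\eta_j)}.$$

**The norm in the projection.** One may omit $z$ from the least-squares objective and recover it from $z=c\tau-A^Ty$, as in [18]. Comparison with $\bar w$ still bounds the change in the other coordinates by $\varepsilon=\chi\|Mw\|$. The change in $z$ is then at most $(\|A\|+\|c\|)\varepsilon+\|Mw\|$. Thus Theorems 3 and 7 hold for this projection with $\chi$ replaced by $1+(1+\|A\|+\|c\|)\chi$, which is again $2^{O(L)}$ for rational data.

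**Strict complementarity.** Theorem 7 applies to arbitrary real data, so (HLF) always has a strictly complementary solution. Together with Lemma 1, this proves strong duality and the Goldman–Tucker theorem for (LP) and (LD).

## References

[1] E. D. Andersen, C. Roos and T. Terlaky, On implementing a primal-dual interior-point method for conic quadratic optimization, Mathematical Programming 95 (2003) 249.

[2] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh, Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time, arXiv:2610.26073 (2026).

[3] F. Facchinei, A. Fischer and C. Kanzow, On the identification of zero variables in an interior-point framework, SIAM Journal on Optimization 10 (2000) 1058.

[4] A. J. Goldman and A. W. Tucker, Theory of linear programming, in: *Linear Inequalities and Related Systems*, ed. H. W. Kuhn and A. W. Tucker (Princeton University Press, 1956) p. 53.

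[5] O. Güler and Y. Ye, Convergence behavior of interior-point algorithms, Mathematical Programming 60 (1993) 215.

[6] A. J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49 (1952) 263.

[7] K. Mehlhorn and S. Saxena, A still simpler way of introducing the interior-point method for linear programming, arXiv:1510.03339 (2015).

[8] S. Mehrotra and Y. Ye, Finding an interior point in the optimal face of linear programs, Mathematical Programming 62 (1993) 497.

[9] S. Mizuno, M. J. Todd and Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, Mathematics of Operations Research 18 (1993) 964.

[10] R. D. C. Monteiro and S. J. Wright, Local convergence of interior-point algorithms for degenerate monotone LCP, Computational Optimization and Applications 3 (1994) 131.

[11] Yu. Nesterov, Theorem of alternative for extended homogeneous linear system and its application in conic optimization, arXiv:2603.21500 (2026).

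[12] Yu. Nesterov, M. J. Todd and Y. Ye, Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems, Mathematical Programming 84 (1999) 227.

[13] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach* (Wiley, 1997).

[14] T. Terlaky, An easy way to teach interior-point methods, European Journal of Operational Research 130 (2001) 1.

[15] A. W. Tucker, Dual systems of homogeneous linear relations, in: *Linear Inequalities and Related Systems*, ed. H. W. Kuhn and A. W. Tucker (Princeton University Press, 1956) p. 3.

[16] X. Xu, P.-F. Hung and Y. Ye, A simplified homogeneous and self-dual linear programming algorithm and its implementation, Annals of Operations Research 62 (1996) 151.

[17] Y. Ye, On the finite convergence of interior-point algorithms for linear programming, Mathematical Programming 57 (1992) 325.

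[18] Y. Ye, M. J. Todd and S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, Mathematics of Operations Research 19 (1994) 53.
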